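# Which of the Next 700 Memory Models Can a Fixed One Encode?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution (CSE) platforms either fix one memory model or take the memory model as a parameter. One argument for the second design is that other models can be difficult or impossible to encode in a fixed one. We know of no theorem that says when such an encoding exists.

In this paper, we study encodings under which consume and produce behave exactly as in the original model. These encodings preserve and reflect entailment. Given the corresponding frame property, they also support over-approximate and under-approximate execution of memory actions. We prove three main results. First, a single tree share encodes exactly the countable, positive memory models, where *positive* means that non-empty memories never compose to the empty one. Second, finite heaps with fractional permissions encode every countable model of finite height, using a number of addresses that depends only on the height. Third, these heaps cannot encode counting permissions, tree shares, or a certain three-element model. The results concern expressiveness and make no claim about automation.

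## 1 Introduction

A CSE engine analyses a function call by *consuming* the precondition of a specification and *producing* its postcondition. Lööw et al. [15] give a foundation for such engines that is parametric on the memory model. It covers both over-approximate (OX) verification and under-approximate (UX) bug-finding. They motivate parametricity by noting that a platform with a hard-coded model must encode every other model into it, which they describe as "awkward, or impossible".

We ask whether this is a fact about all fixed memory models or only about the ones in use. The answer is not obvious, because an encoding may translate a resource to an arbitrary predicate. One memory of the *guest* model may then be represented by infinitely many memories of the *host* model.

**Literature gap.** Ling et al. [14] give conditions under which a given state encoding is sound, and show that two specific encodings of counting permissions into fractions are unsound. Parkinson [19] and Dockins et al. [6] design permission models that accommodate both fractional splitting and counting. None of this work determines which guests admit *some* encoding into a given host.

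**Contribution.** We give existence and impossibility theorems, summarised in Tab. 1.

| Guest | In finite fractional heaps | In one tree share | § |
|---|---|---|---|
| Any countable model of finite height | yes | yes | 4, 5 |
| Block-offset model for C | yes, with unbounded size per resource | yes | 6.2 |
| Counting permissions | no | yes | 6.1 |
| Three-element saturating counter | no | yes | 6.1 |
| Tree shares | no | yes | 6.1 |

*Table 1. Which guests can be encoded in which hosts.*

Our technical contributions are as follows:

- We characterise the encodings that are faithful to consume and produce, and show that assertions and memory actions transfer along them (§3).
- We prove that tree shares encode exactly the countable, positive models (§4). These include all the instances in [15].
- We prove that fractional heaps encode every countable model of finite height (§5). This is the hardest result, since the guest need not carry any non-zero numerical measure.
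- We prove impossibility results for fractional heaps. They show that finite height is also necessary for exclusive models with a greatest memory. They also place the linear, block-offset, fractional and tree-share models in a strict hierarchy (§6).

**Scope limitations and caveats.** Our encodings must work for every consume and produce step, without ghost updates in between. The negative results therefore do not exclude encodings that insert ghost code or support only some specifications. The positive results use predicates that we do not expect an SMT solver to handle well. The proofs are not mechanised.

## 2 Overview

### 2.1 Background: Memory Models

The well-formed memories of a model in the sense of [15] form a partial commutative monoid (PCM) $(G,\cdot,1)$, where $1$ is the empty memory. We write $a\le b$ if $b=a\cdot c$ for some $c$. We write $X*Y$ for the set of defined products $a\cdot b$ with $a\in X$ and $b\in Y$.

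A PCM is *positive* if $a\cdot b=1$ implies $a=1$. It is *exclusive* if $a\cdot a$ is defined only for $a=1$. Its *height* is the supremum of the lengths of defined products of non-empty memories. Finite height implies positivity.

A *call* $c$ is a memory action together with its arguments. Its semantics is a relation $a.c\rightsquigarrow o:(a',v)$ with outcome $o\in\{ok,err,miss\}$. The call is *safe* at $a$ if it has no $miss$ outcome there. The frame properties of [15] can be stated as follows.

- **OX frame.** If $c$ is safe at $a$ and $(a\cdot f).c\rightsquigarrow o:(b,v)$, then $a.c\rightsquigarrow o:(a',v)$ for some $a'$ with $b=a'\cdot f$.
- **UX frame.** If $a.c\rightsquigarrow o:(a',v)$, $o\ne miss$, and $a'\cdot f$ is defined, then $(a\cdot f).c\rightsquigarrow o:(a'\cdot f,v)$.

We consider two main hosts.

- $\mathsf{Frac}$ is the fractional model of [15]. A heap maps finitely many addresses to a value and a rational fraction in $(0,1]$. Two heaps compose if, at each shared address, the values agree and the fractions sum to at most $1$. A freed cell counts as an indivisible fraction $1$.
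- $\mathsf{Tree}$ is the PCM of tree shares [6]. Let $\Omega$ be the set of bit sequences $\omega_1\omega_2\cdots$. A share is a subset of $\Omega$ that depends on finitely many bits. Composition is disjoint union.

### 2.2 Why One Memory Needs Many Representations

Our running example is the PCM $\{1,a,b,m\}$ with $a\cdot a=b\cdot b=m$ and no other products of non-empty memories. Suppose each memory were represented by a single fractional heap. Then $a$ and $b$ would both be half of $m$, and so they would wrongly compose.

Two representations each solve the problem. Writing heaps on two addresses as pairs of fractions, take

$$a:\ (1,0)\text{ or }(0,1),\qquad b:\ (\tfrac13,\tfrac23)\text{ or }(\tfrac23,\tfrac13),\qquad m:\ (1,1).$$

In general, a new representation can be combined with old ones and split again in new ways, so infinitely many representations may arise. In $\mathsf{Tree}$, each split can use a fresh bit.

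> **Takeaway.** For countable, positive models, parametricity adds no expressive power over one tree share.

In $\mathsf{Frac}$, all parts of a heap must fit in the finitely many addresses of that heap. We make them fit by storing timestamps in the fractions.

> **Takeaway.** For countable guests of finite height, a fixed number of fractional cells can do the work of infinitely many fresh bits. For counting permissions, no finite heap can.

### 2.3 Structure of Rest of Paper

We define encodings in §3, construct them in §4 and §5, and apply the theory to particular models in §6.

## 3 Encodings

**Definition 3.1.** An *encoding* of a PCM $G$ in a PCM $H$ is a set $D\subseteq H$ containing $1$, together with a map $\psi:D\to G$, such that for all $h,k\in D$:

- **(E0)** $\psi(h)=1$ iff $h=1$.
- **(E1)** If $h\cdot k$ is defined, then $h\cdot k\in D$ and $\psi(h\cdot k)=\psi(h)\cdot\psi(k)$.
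- **(E2)** If $h=k\cdot f$ with $f\in H$, then $f\in D$.
- **(E3)** If $\psi(h)=a\cdot b$, then $h=h_a\cdot h_b$ for some $h_a\in\psi^{-1}(a)$ and $h_b\in\psi^{-1}(b)$.
- **(E4)** If $\psi(h)\cdot a$ is defined, then $h\cdot h_a$ is defined for some $h_a\in\psi^{-1}(a)$.

We call $\psi(h)$ the *label* of $h$. Taking $h=1$ in (E4) shows that $\psi$ is surjective. Encodings compose, since each condition for the composite follows by applying the conditions of the two encodings in turn.

**Consume and produce.** Conditions (E1)–(E4) are forced by the engine architecture. For a set $X$ of memories, concrete produce and consume are

$$\mathrm{prod}(X,a)=\{a\}*X,\qquad \mathrm{cons}(X,a)=\{f: a\in X*\{f\}\}.$$

**Proposition 3.2.** *A map $\psi:D\to G$ satisfies (E1)–(E4) iff, for all $h\in D$ and $X\subseteq G$, the sets $\mathrm{prod}(\psi^{-1}X,h)$ and $\mathrm{cons}(\psi^{-1}X,h)$ lie in $D$ and have images $\mathrm{prod}(X,\psi h)$ and $\mathrm{cons}(X,\psi h)$.*

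*Proof.* Both operations preserve unions, so we may take $X$ to be a singleton. For produce, containment in $D$ together with the forward inclusion is (E1), and the reverse inclusion is then (E4). For consume, containment in $D$ is (E2), the forward inclusion then follows from (E1), and the reverse inclusion is (E3). ∎

**Assertions.** The translation $A^\dagger$ of an assertion $A$ replaces each resource by a predicate denoting its preimage under $\psi$. It restricts $\mathsf{True}$ and implications to $D$, and translates the bodies of inductive predicates.

**Memory actions.** The host executes a guest call $c$ by consuming and producing, as in the VeriFast-inspired instance of [15]. A *match* for $h\in D$ is a factorisation $h=k\cdot f$ with $k\in D$ and $c$ safe at $\psi(k)$. Its *results* are all $o:(k'\cdot f,v)$ such that $k'\in D$, the product $k'\cdot f$ is defined, and $\psi(k).c\rightsquigarrow o:(\psi(k'),v)$.

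**Theorem 3.3 (Transfer).** *Let $\psi$ be an encoding and let $h\in D$.*

1. *The models of $A^\dagger$ are the preimages of the models of $A$. Hence $A\models B$ iff $A^\dagger\models B^\dagger$.*
2. *Suppose the guest satisfies OX frame. Then $h$ has a match iff $c$ is safe at $\psi(h)$. For every match, every transition of $c$ from $\psi(h)$ is the image of a result.*
3. *Suppose the guest satisfies UX frame. Then the image of every result is a transition of $c$ from $\psi(h)$.*

*Proof.* (1) The map $\psi^{-1}$ preserves unions, and complements relative to $D$. It preserves $\mathsf{emp}$ by (E0), and $*$ by (E1) and (E3). It therefore also preserves each stage of a least-fixed-point iteration. Entailment is reflected because $\psi$ is surjective.

For any match, (E2) and (E1) give $f\in D$ and $\psi(h)=\psi(k)\cdot\psi(f)$.

(2) If $c$ is safe at $\psi(h)$, then $h\cdot1$ is a match. Conversely, take any match. By OX frame, each transition from $\psi(h)$ comes from a transition $\psi(k).c\rightsquigarrow o:(a',v)$ and ends in $a'\cdot\psi(f)$. So $o\neq miss$, and (E4) supplies $k'\in\psi^{-1}(a')$ that composes with $f$.

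(3) By (E1), $\psi(k'\cdot f)=\psi(k')\cdot\psi(f)$. Now apply UX frame. ∎

From now on, encoding a memory model means encoding its PCM.

## 4 A Universal Memory Model

### 4.1 Splitting Sequences

A *splitting sequence* starts from $P_0=\{\emptyset,\Omega\}$. At *step* $t\ge1$, it chooses a non-empty $x_t\in P_{t-1}$ and sets

$$x_t^i=\{\omega\in x_t:\omega_t=i\},$$
$$P_t=P_{t-1}\cup\{d\cup x_t^i: d\in P_{t-1},\ d\cap x_t=\emptyset,\ i\in\{0,1\}\}.$$

The members of $P=\bigcup_tP_t$ are called *pieces*. Pieces in $P_{t-1}$ depend only on bits before $t$. So each $d\cup x_t^i$ is new at step $t$, and it determines $d$ and $i$.

A map from pieces to a PCM is *additive* if it sends $\emptyset$ to the unit and disjoint unions to products.

**Lemma 4.1.**

1. *$P_t$ is closed under complement and disjoint union, and hence under $v\setminus u$ for $u\subseteq v$.*
2. *If $F$ is additive on $P_{t-1}$ and $F(x_t)=a_0\cdot a_1$, then $F(d\cup x_t^i)=F(d)\cdot a_i$ extends $F$ additively to $P_t$.*

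*Proof.* We use induction on $t$. The complement of $d\cup x_t^i$ is $(d\cup x_t)^c\cup x_t^{1-i}$.

An old piece disjoint from $x_t^i$ is disjoint from $x_t$. So a disjoint pair that involves a new piece has one of the forms

$$(d\cup x_t^i,\ d')\qquad\text{or}\qquad(d\cup x_t^0,\ d'\cup x_t^1),\tag{1}$$

where $d,d',x_t\in P_{t-1}$ are pairwise disjoint. The unions are $(d\cup d')\cup x_t^i$ and $d\cup d'\cup x_t$. Both lie in $P_t$. Additivity follows in both cases from $F(d\cup d'\cup x_t)=F(d)\cdot F(d')\cdot a_0\cdot a_1$. ∎

### 4.2 Universality

**Theorem 4.2 (Universality).** *A PCM can be encoded in $\mathsf{Tree}$ iff it is countable and positive.*

*Proof.* Countability is necessary because $\psi$ is surjective. Positivity is necessary by (E3) and (E0), applied to $\emptyset$.

Conversely, let $G\ne\{1\}$ be countable and positive. Call a piece *owned* if it does not contain the sequence $000\cdots$. We build a splitting sequence together with an additive labelling $\psi$ of its owned pieces, in which only $\emptyset$ has label $1$. Each step serves one request about an existing owned piece $h$.

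- A *split request* is a factorisation $\psi(h)=a_0\cdot a_1$ with $a_0,a_1\neq1$. By positivity, $h\ne\emptyset$. Take $x_t=h$. The new owned pieces are the $d\cup x_t^i$ with $d$ owned. Label them $\psi(d)\cdot a_i$.
- An *extension request* is a memory $a\ne1$ with $\psi(h)\cdot a$ defined. Take $x_t=h^c$. Since $000\cdots\in x_t^0$, the new owned pieces are the $d\cup x_t^1$ with $d\subseteq h$. Label them $\psi(d)\cdot a$. This product is defined because $\psi(h)=\psi(d)\cdot\psi(h\setminus d)$.

Additivity is checked on the pairs (1), as in Lemma 4.1. After an extension request, only the first form occurs among owned pieces. By positivity, no new label is $1$.

Each stage has countably many requests, so we can schedule the steps to serve them all. Let $D$ be the set of all owned pieces. Then (E0) and (E1) hold by construction, and (E2) holds by Lemma 4.1(1). The two kinds of request give the non-trivial cases of (E3) and (E4). ∎

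Suppose the memories of $G$ form a decidable set of codes and the graph of composition is recursively enumerable. Then the schedule can be made effective. Each recursively enumerable resource then translates to ownership of one existentially quantified share, subject to a recursively enumerable pure condition.

**Corollary 4.3.** *Exclusive heaps whose domains may be arbitrary periodic sets of addresses encode every countable, positive PCM.*

*Proof.* Read each address as its sequence of binary digits, least significant first. This identifies shares with finite unions of residue classes modulo powers of two, and it preserves the Boolean operations. Store `null` at every address, and compose with Theorem 4.2. ∎

Ownership of such infinite address sets is the kind of assertion provided by Viper's quantified permissions [17].

## 5 Fractional Heaps

**Theorem 5.1.** *Every countable PCM of height less than $n$ can be encoded in $\mathsf{Frac}$, using at most $4^{n^32^n}$ addresses and a single value.*

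A splitting sequence has *width at most $n$* if it has no $n+1$ pairwise disjoint non-empty pieces. A *measure* is an additive map $s:P\to[0,1]\cap\mathbb Q$ with $s(\Omega)=1$. The theorem reduces to the following lemma.

**Lemma 5.2.** *A splitting sequence of width at most $n$ has a family of at most $4^{n^32^n}$ measures with the following property. Two pieces $u,w$ are disjoint iff $s(u)+s(w)\le1$ for every $s$ in the family.*

*Proof of Theorem 5.1.* Take the sequence and the encoding $\psi:D\to G$ from Theorem 4.2. Among pairwise disjoint non-empty pieces, at most one is not owned. The labels of the others are non-empty and have a defined product. So the width is at most $n$.

Use one address per measure $s$. Let $\rho(u)$ be the heap that holds `null` at that address with fraction $s(u)$, omitting the address if $s(u)=0$. By Lemma 5.2, $\rho(u)\cdot\rho(w)$ is defined iff $u\cap w=\emptyset$, and it then equals $\rho(u\cup w)$.

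Suppose $\rho(v)=\rho(u)\cdot f$. Then $s(u)+s(v^c)\le1$ for all $s$, so $u\subseteq v$ and $f=\rho(v\setminus u)$. In particular, $\rho$ is injective. Hence $\psi\circ\rho^{-1}$, defined on $\rho(D)$, inherits (E0)–(E4). ∎

The rest of this section proves Lemma 5.2. We choose finitely many sample points of $\Omega$ and build one measure for each ordered pair of samples. The measure records the last step that separated the pair.

### 5.1 Runs and Cuts

We view the splitting sequence as an occurrence net [18]. The *halves* are $\Omega$ and the sets $x_t^i$. Each piece $u$ has a partition $K(u)$ into halves, defined by

$$K(\emptyset)=\emptyset,\qquad K(\Omega)=\{\Omega\},\qquad K(d\cup x_t^i)=K(d)\cup\{x_t^i\},$$

where the last clause applies to pieces new at step $t$. The *inputs* of step $t$ are the members of $K(x_t)$. Its *outputs* are $x_t^0$ and $x_t^1$.

A *chain* is a sequence of steps in which each step has an output that is an input of the next. Chains are increasing. The *past* $[t]$ consists of $t$ and all steps with a chain to $t$. We set $[x_t^i]=[t]$ and $[\Omega]=\emptyset$. For a set $Z$ of halves, $[Z]$ is the union of their pasts.

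A *run* is a finite set $C$ of steps that is closed under pasts and in which no half is an input of two steps. To *execute* $C$, start from $\{\Omega\}$ and take its steps in increasing order, replacing inputs by outputs. The result, $\mathrm{cut}(C)$, is a partition of $\Omega$, so it has at most $n$ members. The following is immediate.

- **(C1)** If $z\in\mathrm{cut}(C')$, $[z]\subseteq C\subseteq C'$, and $C$ is closed under pasts, then $C$ is a run and $z\in\mathrm{cut}(C)$.

Every partition of $\Omega$ into halves from $P_t$ is the cut of a run contained in $\{1,\dots,t\}$. We show this by induction on $t$. If one output of $t$ occurs in the partition, then so does the other, because no earlier half depends on bit $t$. Replace the two outputs by $K(x_t)$, apply the induction hypothesis, and add $t$ to the run.

Applying this to the partition $\{z\}\cup K(z^c)$ shows that $[z]$ is a run for every half $z$. We abbreviate $\mathrm{cut}([z])$ to $\mathrm{cut}(z)$, and $\mathrm{cut}([t])$ to $\mathrm{cut}(t)$. Note that $z\in\mathrm{cut}(z)$.

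- **(C2)** Every step in $[z]$ has an output that is either $z$ or an input of a step in $[z]$. Any such output intersects $z$.

The first claim is the definition of the past. For the second, take a point of the output and follow a chain to $z$. At each later step $t$ of the chain, set bit $t$ so that the point enters the required output. This does not affect membership of earlier halves.

Let $N(t)$ be the set of steps with an output in $\mathrm{cut}(t)$. Then $t\in N(t)\subseteq[t]$ and $|N(t)|\le n$. The next lemma is a form of the gossip argument from the theory of asynchronous automata [16, 20].

**Lemma 5.3.** *Let $C$ be a run, $g\in C$, and $y\in\mathrm{cut}(C)$. For every $f\in[g]\cap[y]$, there is $g'\in N(g)\cap[y]$ with $f\in[g']$.*

*Proof.* Take a chain from $f$ to the step that outputs $y$. Let $g'$ be its last step in $[g]$. Some output $y'$ of $g'$ is either $y$ or an input of a step in $C\setminus[g]$. In both cases, no step of $[g]$ has $y'$ as an input. Hence $y'\in\mathrm{cut}(g)$. ∎

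### 5.2 Colours and Samples

Using Lemma 4.1(2), define an additive map $T$ from pieces to finite sets under disjoint union. Start from $T(\Omega)=\{1,\dots,2^n\}$, and divide $T(x_t)$ as evenly as possible at each step. We claim that every non-empty piece $u$ satisfies

$$|T(u)|\ge2^{\,n-|K(u^c)|}.$$

The exponent is positive by the width bound. The claim holds for $\Omega$. For $u=d\cup x_t^i$, we have $|K(u^c)|=|K((d\cup x_t)^c)|+1$ and $|T(u)|\ge\lfloor|T(d\cup x_t)|/2\rfloor$. The claim follows by induction. In particular, $T(x_t)\ne\emptyset$.

Write $N^3$ for the threefold iterate of $N$, so that $t\in N^3(t)$ and $|N^3(t)|\le n^3$. In increasing order, give each step $t$ a *colour* with two components:

- the least element of $T(x_t)$;
- a number in $\{1,\dots,n^3\}$ that is not the second component of any other step in $N^3(t)$.

A *sample* is a point $\omega\in\Omega$ in which steps of equal colour have equal bits. There are at most $2^{n^32^n}$ samples.

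**Lemma 5.4.** *Let $u$ be a half, $z\in\mathrm{cut}(u)$, and $b\in\mathrm{cut}(z)$. If $b\cap u\neq\emptyset$, then $b\cap u$ contains a sample.*

*Proof.* Note that $[b]\subseteq[z]\subseteq[u]$. Let

$$Y=(\mathrm{cut}(u)\setminus\{u\})\cup(\mathrm{cut}(b)\setminus\{b\}).$$

A point that avoids every member of $Y$ lies in $b\cap u$. Each member of $Y$ is some $x_t^i$, and is avoided by setting $\omega_t=1-i$. A sample can make all these choices, provided the following two claims hold.

*No step has both outputs in $Y$.* Suppose $t$ does. By (C2), the outputs are not both in $\mathrm{cut}(u)\setminus\{u\}$, so $t\in[b]$. By (C1), both outputs lie in $\mathrm{cut}(b)$. By (C2), one of them is $b$. Then $b\in Y$, so $b\in\mathrm{cut}(u)\setminus\{u\}$. This contradicts $b\cap u\ne\emptyset$.

*Steps $f<e$ with outputs in $Y$ have different colours.* Both steps belong to the run $[u]$.

Suppose first that $f\notin[e]$. Then $([e]\cup[f])\setminus\{e,f\}$ is a run whose cut contains the inputs of $e$ and the inputs of $f$. The two steps share no input. So $x_e\cap x_f=\emptyset$, and the first components of the colours differ.

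Now suppose that $f\in[e]$, and let $y\in Y$ be an output of $f$. It suffices to show that $f\in N^3(e)$. If $y\in\mathrm{cut}(u)$, then $f\in N(e)$ by (C1). Otherwise $y\in\mathrm{cut}(b)$, so $f\in[b]\subseteq[z]$. We then argue in three stages.

1. Lemma 5.3, for the run $[u]$ and the half $z$, gives $g\in N(e)\cap[z]$ with $f\in[g]$.
2. Lemma 5.3, for the run $[z]$ and the half $b$, gives $g'\in N(g)\cap[b]$ with $f\in[g']$.
3. By (C1), $y\in\mathrm{cut}(g')$, so $f\in N(g')\subseteq N^3(e)$. ∎

Taking $z=b=u$ shows that every half contains a sample.

### 5.3 Timestamps as Fractions

For each ordered pair $(p,q)$ of samples, possibly equal, define a measure $s_{pq}$ using Lemma 4.1(2). At step $t$:

- If $p$ and $q$ lie in different outputs of $t$, give $2^{-t}$ to the output containing $p$ and $1-2^{-t}$ to the output containing $q$.
- Otherwise, give all of $s_{pq}(x_t)$ to an output that includes $x_t\cap\{p,q\}$, and give $0$ to the other output.

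By induction, a piece containing neither point has measure $0$. By complementation, a piece containing both has measure $1$. The first rule therefore preserves the total.

Let $u$ be a half with $p\in u$ and $q\notin u$. Let $m=m_u(p,q)=m_u(q,p)$ be the last step of $[u]$ with $p,q\in x_m$. When $[u]$ is executed, the two points start in the same half and end in different halves. So $m$ exists and separates them. Each later step that consumes the half containing $p$ passes its measure unchanged to the output containing $p$. Hence

$$s_{pq}(u)=2^{-m},\qquad s_{qp}(u)=1-2^{-m}.\tag{2}$$

*Proof of Lemma 5.2.* We use the measures $s_{pq}$. Disjoint pieces satisfy all the inequalities by additivity. For the converse, it suffices to consider halves, since pieces are unions of halves and measures are monotone.

So let $u,w$ be halves with $s_{pq}(u)+s_{pq}(w)\le1$ for all samples $p,q$. Taking $p=q$ shows that no sample lies in both. For samples $p\in u$ and $q\in w$, equation (2) turns the inequalities for $s_{pq}$ and $s_{qp}$ into

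$$m_u(p,q)=m_w(p,q).\tag{3}$$

Let $Z$ be the set of members of $\mathrm{cut}(u)$ that contain a sample of $w$. Let $R$ be the set of members of $\mathrm{cut}(w)$ that contain a sample of $u$. Both sets are non-empty, $u\notin Z$, and $w\notin R$.

*The two sets have the same past.* Take $z\in Z$ and a sample $q\in z\cap w$. The half $z$ is an output of some step $t\in[u]$. The other output $z'$ lies in $\mathrm{cut}(z)$, and it intersects $u$ by (C2). Lemma 5.4 gives a sample $p\in z'\cap u$.

Both samples lie in $x_t$. In the execution of $[u]$, the point $q$ stays in $z$ from step $t$ onwards, so $m_u(p,q)=t$. By (3), $t\in[w]$.

Now execute $[w]$ and follow the half containing $p$ from step $t$ onwards. This gives a chain from $t$ to the step that outputs some $r\in R$. Thus $[z]\subseteq[r]$, and so $[Z]\subseteq[R]$. By symmetry, $[Z]=[R]$. Call this run $C$. By (C1), $Z\cup R\subseteq\mathrm{cut}(C)$.

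*The cut of $C$ separates $u$ from $w$.* Let $b\in\mathrm{cut}(C)$ intersect $u$. Since $C=[Z]$, we have $[b]\subseteq[z]$ for some $z\in Z$. By (C1), $b\in\mathrm{cut}(z)$. Lemma 5.4 gives a sample $p\in b\cap u$.

Some $r\in R$ contains $p$. Both $r$ and $b$ belong to the partition $\mathrm{cut}(C)$, so $b=r$. Therefore $b\in\mathrm{cut}(w)\setminus\{w\}$, and $b$ is disjoint from $w$. These halves $b$ cover $u$, so $u\cap w=\emptyset$. ∎

**Corollary 5.5.** *Every finite, positive, cancellative PCM can be encoded in $\mathsf{Frac}$. So can the PCM of finitely supported maps from addresses to any countable PCM of finite height.*

*Proof.* In the first case, the partial products of a sequence of non-empty memories are distinct, so the height is finite. In the second case, give each guest address its own range of host addresses. ∎

The corollary applies, for example, to Greechie's finite orthomodular lattices without states [7], viewed as PCMs under orthogonal sum. These have no non-zero additive map to $[0,1]$.

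## 6 Memory-model Instances

### 6.1 Ownership Disciplines Beyond Fractions

Two of our impossibility results hold for a much weaker notion than encoding. A *translation* of $G$ assigns a non-empty set $\varphi(a)$ of host memories to each $a\in G$, such that

$$\varphi(a)*\varphi(b)=\varphi(a\cdot b).$$

Here the right-hand side is empty if $a\cdot b$ is undefined. Every encoding gives the translation $\varphi=\psi^{-1}$. The sets may overlap or be upward closed, so affine readings of assertions are included.

*Counting permissions* [2] consist of token counts $\tau^j$ and sources $\sigma_i$, for $i,j\ge0$. Token counts add, and $\sigma_i\cdot\tau^j=\sigma_{i-j}$ for $j\le i$. No other products are defined. The *saturating counter* is $\{1,a,a^2\}$ with $a^3=a^2$.

**Theorem 6.1.**

1. *If an exclusive PCM has a translation in $\mathsf{Frac}$, then each of its memories has a bound on the number of non-empty factors in its factorisations. In particular, $\mathsf{Tree}$ has no translation in $\mathsf{Frac}$.*
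2. *Counting permissions have no translation in $\mathsf{Frac}$.*
3. *The saturating counter has no encoding in $\mathsf{Frac}$.*

*Proof.* Write $|h|$ for the sum of the fractions in $h$.

(1) Fix $h\in\varphi(m)$. A factorisation $m=a_1\cdots a_N$ into non-empty memories gives $h=h_1\cdots h_N$ with $h_i\in\varphi(a_i)$. Since $h_i\cdot h_i$ is undefined, $h_i$ holds more than half of some address. These addresses are distinct, so $N\le|\mathrm{dom}\,h|$.

(2) Call an address *full* in a heap if its fraction is $1$. Among all heaps in $\bigcup_i\varphi(\sigma_i)$, choose $h\in\varphi(\sigma_i)$ with the fewest full addresses. Choose $\varepsilon>0$ such that every other address of $h$ has fraction at most $1-\varepsilon$.

For every $N$, we can write $h=h'\cdot k_1\cdots k_N$ with $h'\in\varphi(\sigma_{i+N})$ and $k_j\in\varphi(\tau)$. By minimality, $h'$ has the same full addresses as $h$, so the $k_j$ avoid them. For large $N$, some $k_j$ satisfies $(i+1)|k_j|\le\varepsilon$. Then $h\cdot k_j^{\,i+1}$ is defined, although $\sigma_i\cdot\tau^{i+1}$ is not.

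(3) Fix $h$ with label $a^2$. For each $N\ge2$, it is a product of $N$ heaps with label $a$. So there are heaps $k\le h$ with label $a$ and arbitrarily small $|k|$. Since $\mathrm{dom}\,h$ is finite, we may take them all to have the same domain.

Choose one such $k$ with $|k|<1$. Choose another, $k'$, such that $2|k'|$ is below every fraction in $k$. Then $k=k'\cdot k'\cdot f$ for some $f$. Conditions (E1) and (E2) give $a=a^2\cdot\psi(f)=a^2$, a contradiction. ∎

The proof works equally for real fractions. Together with Theorem 5.1, it gives an exact criterion for exclusive permission algebras.

**Corollary 6.2.** *Let $G$ be a countable, exclusive PCM with a memory $\top$ such that $a\le\top$ for all $a$. Then $G$ can be encoded in $\mathsf{Frac}$ iff it has finite height.*

*Proof.* Sufficiency is Theorem 5.1. For necessity, every defined product extends to a factorisation of $\top$, so Theorem 6.1(1) bounds the height. ∎

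### 6.2 Linear and Block-offset Memory Models

Call a PCM *pairwise* if its memories are the finite conflict-free sets of *atoms*, for some symmetric, irreflexive conflict relation on countably many atoms. Composition is disjoint union, defined when the result is conflict-free.

The linear model $\mathsf{Lin}$ of [15] is pairwise. Its atoms are $n\mapsto v$ and $n\mapsto\varnothing$, and they conflict when their addresses agree.

The block-offset model $\mathsf{Blk}$ is also pairwise. Its atoms are cells $(b,o)\mapsto v$, bounds $\mathsf{Bound}(b;n)$, and freed markers $b\mapsto\varnothing$. Two distinct atoms of one block conflict in four cases: one is the freed marker, both are bounds, both are cells at the same offset, or one is a cell at offset $o$ and the other a bound $n\le o$.

**Proposition 6.3.** *Every pairwise PCM can be encoded in $\mathsf{Frac}$.*

*Proof.* Number the atoms $1,2,\dots$. Give atom $j$ all of address $j$, and a fraction $2^{-j}$ of each address $i<j$ whose atom conflicts with it. Represent a memory by the sum of its atoms, using a single value.

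The full addresses of this heap are exactly the atoms of the memory. Two such heaps compose iff their memories do. If one heap is below another, then its atoms are among those of the other, and the difference represents the remaining atoms. This gives (E0)–(E4). ∎

**Theorem 6.4 (Hierarchy).** *In the sequence $\mathsf{Lin},\mathsf{Blk},\mathsf{Frac},\mathsf{Tree}$, each model can be encoded in every later one and in no earlier one. Moreover, in any encoding of $\mathsf{Blk}$ in $\mathsf{Frac}$, the heaps representing single atoms have unbounded domain size.*

*Proof.* Encodings compose, so it suffices to compare neighbours. The model $\mathsf{Lin}$ is encoded in $\mathsf{Blk}$ using cells at offset $0$ and freed markers. The other two encodings are Proposition 6.3 and Theorem 4.2.

Suppose $\mathsf{Lin}$ encodes $\mathsf{Blk}$, and let $h$ have label $\mathsf{Bound}(b;0)$. For each $N$, there are $N$ pairwise disjoint heaps labelled by cells of $b$. All of them must overlap $h$, which is impossible for $N>|\mathrm{dom}\,h|$.

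The model $\mathsf{Blk}$ does not encode $\mathsf{Frac}$, because a fractional cell splits into arbitrarily many non-empty parts and a finite set of atoms does not. The model $\mathsf{Frac}$ does not encode $\mathsf{Tree}$, by Theorem 6.1(1).

For the last claim, suppose the domain sizes are bounded. By (E4), choose heaps $c_0,c_1,\dots$ with labels $(b,o)\mapsto\mathtt{null}$, for $o=0,1,\dots$, such that every product $c_0\cdots c_o$ is defined. Again by (E4), choose $\beta_n$ with label $\mathsf{Bound}(b;n)$ that composes with $c_0\cdots c_{n-1}$.

For $n<o$, the heaps $\beta_n$ and $c_o$ clash at some address. Colour the pair $(n,o)$ by the positions of that address in their two domains. Ramsey's theorem gives an infinite homogeneous set $I$. Any two members of $I$ have a common later member, so the chosen address is the same for all pairs in $I$. Call it $\ell$.

The heaps $c_o$ with $o\in I\setminus\{\min I\}$ all contain $\ell$. They agree on its value, and their fractions at $\ell$ tend to $0$. Choose $o'<n<o$ in this set such that $c_o$ holds no more of $\ell$ than $c_{o'}$ does. Since $\beta_n$ composes with $c_{o'}$, it cannot clash with $c_o$ at $\ell$. This is a contradiction. ∎

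## 7 Related Work

**Compositional symbolic execution.** Our memory models and frame properties come from Lööw et al. [15]. Ayoun et al. [1] build such models from reusable combinators. Their aim is to reduce implementation and proof effort, a benefit of parametricity that Theorem 4.2 does not affect.

**State encodings.** The closest work is that of Ling et al. [14]. They also allow one guest state to have many representations. Their homomorphism and backward-satisfiability conditions play roles similar to (E1)–(E3). They prove the soundness of given translations, whereas we prove existence and non-existence for classes of guests. In particular, they refute two encodings of counting permissions, while Theorem 6.1(2) excludes every translation into finite fractional heaps that preserves satisfiability and separating conjunction.

**Permission models.** Fractional permissions are due to Boyland [3], and Bornat et al. [2] study them alongside counting permissions. Parkinson [19] uses sets as permissions, and Dockins et al. [6] introduce tree shares. Theorem 4.2 extends the reach of tree shares from particular disciplines to all countable, positive PCMs.

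**Representation theorems.** Conditions (E1), (E3) and (E4) resemble the bounded morphisms of Brotherston and Villard [4]. Larchey-Wendling and Galmiche [13] show that several classes of separation algebras validate the same Boolean BI formulas. Hirsch and McLean [8] study partial algebras that are isomorphic to families of sets under disjoint union, which corresponds to one representation per memory.

Condition (E3) is the splitting condition of Vaught measures on Boolean algebras [5]. The idea that Boolean algebras can represent arbitrary countable commutative monoids goes back to Ketonen [12]. Theorem 4.2 is in that tradition. It additionally provides the frame closure (E2) and the extension property (E4), which engines such as VeriFast [9, 10] need for consume and produce. Logics such as Iris [11] instead take the resource algebra as a parameter.

**Concurrency theory.** The runs and cuts of §5.1 are those of occurrence nets [18]. Lemma 5.3 and the reuse of boundedly many colours follow ideas of Zielonka [20] and of Mukund and Sohoni [16]. We know of no earlier use of these ideas to construct measures, and of no earlier counterpart of Theorem 5.1.

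## 8 Conclusion

One fixed memory model, tree shares, can encode every countable, positive memory model. Finite fractional heaps cannot. They encode all countable models of finite height and all pairwise models, but they fail on counting permissions and on a model with three elements.

Two questions remain open. We do not have a classification of the finite non-cancellative PCMs that fractional heaps encode. We also do not know whether the doubly exponential number of addresses in Theorem 5.1 can be substantially reduced.
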